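\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[margin=1in]{geometry}

\newcommand{\mmd}{\text{MMD}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\mZ}{\mathbb{Z}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}

\newtheorem{definition}{\textbf{Definition}}
\newtheorem{corollary}{\textbf{Corollary}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{proposition}{\textbf{Proposition}}

\begin{document}

\begin{center}
{\Large \bf Nonparametric Detection of Convex Structures over Networks: A Square-Root Law for the Uncovered Nodes}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Detection of an anomalous convex structure among $n$ nodes in $\mR^d$ is studied. Samples inside and outside the structure follow two arbitrary unknown distributions, so the structure must leave some number $m$ of nodes uncovered in order to be visible. For intervals on a line, Zou, Liang and Poor showed that a scan test based on maximum mean discrepancy (MMD) works when $m$ is any iterated logarithm of $n$. It is shown here that for convex structures the requirement is set by the boundary of the network. Let $B$ count the nodes that a hyperplane can cut off alone or with one other node. On every network, universal consistency requires $m=\omega(\sqrt B)$. A polynomial-time kernel test is constructed that attains this bound on every convex lattice network in the plane, on lattice cubes and balls in every dimension, and on uniformly random nodes in any convex body. On all of these networks the MMD scan requires $m=\omega(B)$. For a circular lattice network the two orders are $n^{1/6}$ and $n^{1/3}$. On a lattice right triangle, $B$ has the order of the length of Euclid's algorithm on the two legs. This yields, for every $r\ge2$, networks whose exact threshold is the $r$-fold iterated logarithm of $n$.
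\end{abstract}

\section{Introduction}

We consider a network in which every node takes one sample. Either all samples come from a distribution $p$, or the nodes of some structure $S$ sample from a different distribution $q$. Neither distribution is known, and one test must work for every pair $p\neq q$. A typical example is a sensor field that may be partly covered by a pollutant, with no calibration data available.

This problem was formulated by Zou, Liang and Poor \cite{ZLP}. It has a feature that is absent when $p$ is known: a structure can be too large to detect. If it covers every node, the samples are again identically distributed. We call the least number $m$ of nodes left uncovered by a candidate structure the \emph{margin}. In \cite{ZLP}, the maximum mean discrepancy (MMD) between inside and outside is scanned over all candidates. For intervals on a line, any iterated logarithm of the network size $n$ is shown to be a sufficient margin. For rings, disks and rectangles, $m=\omega(\log n)$ is sufficient. The only lower bound given for the margin is $m\to\infty$.

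These results suggest that the margin costs almost nothing and that scanning is nearly optimal. We determine how far this remains true for convex structures, which include intervals, disks and rectangles. The answer depends on the shape of the network, and for lattices it depends on the arithmetic of that shape.

We use the symbols $O,\Theta,o,\omega$ in their usual sense as $n\to\infty$. In particular, $f=\omega(g)$ means $f/g\to\infty$. The $r$-fold iterated logarithm is written $\log^{(r)}$. The dimension $d$ is fixed throughout.

\subsection{Main Contributions}

Let $B$ be the number of nodes that can be cut off by a hyperplane together with at most one other node. We prove that on every network, every universally consistent test requires $m=\omega(\sqrt B)$. We then construct a test that matches this bound on the networks in Table~\ref{tab}. In each row, a universally consistent test exists if and only if the smallest candidate has $\omega(\log n)$ nodes and the margin satisfies the listed condition.

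\begin{table}[htb]
\centering
\caption{Margins for universally consistent detection of convex structures. Here $L(u,v)$ is the length of Euclid's algorithm and $V_n$ is the expected number of hull vertices.}\label{tab}
\begin{tabular}{l|c|c}
\hline
Network & Necessary and & Necessary for\\
 & sufficient & the MMD scan\\
\hline
Line, or lattice cube & $\omega(1)$ & $\omega(1)$\\
Any convex lattice network in $\mR^2$ & $\omega(\sqrt B)$ & $\omega(B)$\\
Lattice right triangle with legs $u,v$ & $\omega(\sqrt{L(u,v)})$ & $\omega(L(u,v))$\\
Lattice ball in $\mR^d$ & $\omega(n^{(d-1)/(2d+2)})$ & $\omega(n^{(d-1)/(d+1)})$\\
Random nodes in any convex body & $\omega(\sqrt{V_n})$ & $\omega(V_n)$\\
\hline
\end{tabular}
\end{table}

The table limits the extension of \cite{ZLP} in three ways. First, the margin may have to be a power of $n$, whatever test is used. Second, the MMD scan needs at least the square of the optimal order. Third, although the iterated logarithm of \cite{ZLP} can be removed on the line, each $\log^{(r)}n$ with $r\geq2$ is the exact threshold for a suitable sequence of triangles.

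The main difficulty is that the uncovered nodes may be scattered over many small pieces, none of which is detectable alone. Their samples must be pooled without pooling too many others. We show that if a deep node is uncovered, then so is a fixed fraction of a predetermined set of shallower nodes. The test can therefore work inward from the boundary and decide whether to pool each sample before looking at it.

\subsection{Related Work}

Detection of geometric structures against a known Gaussian background is treated in \cite{ADH,ACD}. No margin is needed there. In \cite{ACTW}, permutation and rank scans are analyzed for an unknown background. That paper notes the difficulty with nearly full intervals, and its power theorem for the permutation scan concerns intervals of length $o(n)$. In \cite{Brunel}, it is shown in one dimension that anchoring an interval at an endpoint removes the logarithm from the detection threshold.

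Our lower bound uses the overlap method of \cite{ACHZ}. The square-root threshold for unstructured subsets, and the advantage of averaging over scanning for them, are classical; see \cite{ABDL} and its references. Our task is to identify the number of nodes to which that square root applies, and to show that deeper nodes do not change the answer.

The closest work on boundaries assumes a known observation model. In \cite{Gayraud,GT}, minimax rates are obtained for testing a given support or image contour against alternatives with smooth boundaries. In \cite{BR}, the volume of a convex body is estimated from a noiseless Poisson sample. At known intensity, the standard deviation, measured in sample points, is the square root of the expected number of hull vertices. Thus the scale $\sqrt{V_n}$ has appeared before, and our pooling step is a noisy counterpart of the stopping-set argument in \cite{BR}. To our knowledge, the thresholds in Table~\ref{tab} beyond the first row, and the limitation of the MMD scan, are new. The geometric inputs are the sampling argument of \cite{CS} and the vertex counts in \cite{Andrews,BL88,BL98}.

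\subsection{Organization of the Paper}

Section~\ref{sec:model} sets up the problem. Section~\ref{sec:general} gives the test and the lower bounds for a general network, and Section~\ref{sec:networks} evaluates them for specific networks. Section~\ref{sec:con} concludes. The longer proofs are in the appendices.

\section{Problem Statement and Preliminaries}\label{sec:model}

\subsection{Problem Statement}

A network is a known set $X\subset\mR^d$ of $n\ge2$ nodes. We call $S\subseteq X$ \emph{convex} if $S=X\cap\conv S$. The candidate structures are
\[
\cS_n=\{S\subseteq X \text{ convex}: S_{\min}\le |S|\le S_{\max}\},\qquad m=n-S_{\max},
\]
where $S_{\min}$ and $m$ are integers between $1$ and $n/2$. For $X=\{1,\dots,n\}$ this is the line model of \cite{ZLP}.

The nodes observe independent real samples $Y_x$. Under $H_0$, all have distribution $p$. Under $H_{1,S}$, the distribution is $q$ on $S$ and $p$ on $X\setminus S$. The risk of a test is
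\[
R_n=P(H_1|H_0)+\max_{S\in\cS_n}P(H_0|H_{1,S}).
\]
If $X$ is random, the test sees $X$, and this risk is averaged over $X$.

\begin{definition}
A sequence of tests, chosen without knowledge of $p$ and $q$, is universally consistent if $R_n\to0$ for every fixed pair $p\ne q$.
\end{definition}

\subsection{Preliminaries of MMD and Depth}

Let $k$ be a Gaussian or Laplacian kernel, and let $\phi(y)=k(\cdot,y)$ be its feature map into the associated Hilbert space. The map $\phi$ is continuous and $\|\phi(y)\|=1$. The quantity
\[
\Delta=\mmd[p,q]=\|\mE_p\phi-\mE_q\phi\|
\]
is positive whenever $p\neq q$ \cite{Gretton}. For a set $F$ of nodes, write $\hat\mu_F=|F|^{-1}\sum_{x\in F}\phi(Y_x)$.

For disjoint $S$ and $T$, the unbiased estimator $\mmd_u^2[Y_S,Y_T]$ is the average of $k(Y_x,Y_{x'})$ over distinct $x,x'\in S$, plus the same average for $T$, minus twice the average over $S\times T$. The \emph{MMD scan} of \cite{ZLP}, applied to $\cS_n$ with $S_{\min},m\ge2$, determines $H_1$ if
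\begin{equation}\label{eq:scan}
\max_{S\in\cS_n}\mmd_u^2[Y_S,Y_{X\setminus S}]\ge\tau_n,
\end{equation}
where the threshold $\tau_n$ does not depend on the samples.

A \emph{cap} is the set of nodes in a closed half-space. The complement of a union of caps is convex. A \emph{sweep order} lists the nodes according to a linear function that takes distinct values on them. Its initial segments are caps. Conversely, a small perturbation of the half-space shows that every cap is an initial segment of some sweep order.

The (Tukey) \emph{depth} $D(x)$ is the least size of a cap containing the node $x$. The $j$th node of a sweep order has depth at most $j$, and the nodes of depth one are the vertices of $\conv X$. We put
\[
W(j)=|\{x:D(x)\le j\}|,\qquad B=W(2),\qquad Z(\lambda)=\sum_{x\in X}e^{-\lambda(D(x)-1)}.
\]

\section{General Network}\label{sec:general}

\subsection{Test and Performance}

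The test rests on the following lemma. It adapts the standard greedy construction of disjoint simplices around a deep point so that only shallower nodes are used.

\begin{lemma}\label{lem:witness}
For every node $x$ with $D(x)\ge2$, there is a set $Q_x$ of at least $D(x)-1$ nodes, all of depth less than $D(x)$, such that
\[
|Q_x\setminus S|\ge |Q_x|/(d+1)\quad\text{for every convex } S \text{ with } x\notin S .
\]
\end{lemma}
\begin{proof}
Let $j=D(x)-1$, and let $X_j$ be the set of nodes of depth at most $j$. Any cap containing $x$ has more than $j$ nodes, and its first $j$ nodes in a sweep order belong to $X_j$. Hence, after fewer than $j$ nodes are deleted from $X_j$, every closed half-space containing $x$ still meets the remainder. So $x$ lies in the convex hull of the remainder.

By Carath\'eodory's theorem, we can therefore extract disjoint subsets of $X_j$, each having at most $d+1$ nodes and containing $x$ in its hull, until their union $Q_x$ has at least $j$ nodes. A convex set that omits $x$ omits a node of each subset.
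\end{proof}

Small structures will be found by scanning simplices. Let $\cF$ consist of the sets $X\cap\conv\{x_0,\dots,x_d\}$ with $x_i\in X$ not necessarily distinct, so that $|\cF|\le n^{d+1}$. We call $X$ \emph{$\kappa$-regular} if every convex $S$ with $\kappa|S|\ge\log n$ contains some $F\in\cF$ with $|F|\ge\kappa|S|$.

Fix $t,\delta\in(0,1/4]$, and put $\lambda=\delta t^2$ and $M=Z(\lambda)/\delta$. Split $X$ arbitrarily into two halves whose sizes differ by at most one. For each half $J$, with complement $\bar J$, define
\begin{align*}
A_J&=\{x\in J:\ D(x)-1\le1/\lambda\ \text{ or }\ \|\hat\mu_{Q_x}-\hat\mu_{\bar J}\|\ge2t\},\\
G_J&=\Big\|\sum_{x\in A_J}\big(\phi(Y_x)-\hat\mu_{\bar J}\big)\Big\|.
\end{align*}
The \emph{pooling test} determines $H_1$ if either of the following holds:
\begin{align}
&|A_J|>M\ \text{ or }\ G_J\ge3\sqrt{M/\delta},\quad\text{for one of the halves }J;\label{eq:pool}\\
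&\|\hat\mu_F-\hat\mu_X\|\ge2t,\quad\text{for some }F\in\cF\text{ with }|F|\ge4(d+2)t^{-2}\log n.\label{eq:simplex}
\end{align}
All norms are computed from kernel values, and the running time is polynomial in $n$ for fixed $d$.

\begin{theorem}\label{thm:achiv}
Let $X$ be $\kappa$-regular with $n\ge\max\{3/\lambda,12M\}$. The pooling test has $P(H_1|H_0)\le13\delta$ for every $p$. It has $P(H_0|H_{1,S})\le6\delta$ for every $S\in\cS_n$ if
\begin{equation}\label{eq:suff}
\Delta\ge12(d+1)t,\qquad S_{\min}\ge\frac{4(d+2)}{\kappa t^2}\log n,\qquad m\ge\frac{40\sqrt{Z(\lambda)}}{\delta\Delta}.
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:achiv}.
\end{proof}

Letting $t$ and $\delta$ decrease slowly removes the need to know $\Delta$. The next statement covers both deterministic and random networks.

\begin{proposition}[Universal Consistency]\label{prop:univ}
Suppose that for some $\kappa>0$ the network is $\kappa$-regular with probability tending to one, that $S_{\min}=\omega(\log n)$, and that $Z(\lambda)/\min\{n,m^2\}\to0$ in probability for each fixed $\lambda>0$. Then the pooling test is universally consistent for a suitable sequence $t=\delta\to0$.
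\end{proposition}
\begin{proof}
For an integer $i\ge4$, let $E_{n,i}$ be the event that all hypotheses of Theorem~\ref{thm:achiv} hold with $t=\delta=1/i$ and with $12(d+1)/i$ in place of $\Delta$. For fixed $i$, $P(E_{n,i})\to1$. Choose $i_n\to\infty$ so slowly that $P(E_{n,i_n})\to1$. Any fixed $p\ne q$ has $\Delta\ge12(d+1)/i_n$ for large $n$, and then $R_n\le19/i_n+1-P(E_{n,i_n})$.
\end{proof}

\subsection{Necessary Conditions}

A universally consistent test must also accept $H_0$ when all samples come from $q$. The following theorem exploits this, and makes no assumption on the network.

\begin{theorem}\label{thm:conv}
Let $X$ be any network, let $\chi=\chi^2(p\|q)$ be finite, and let $\ell=\max\{1,2m/\sqrt B\}$. If a test determines $H_1$ with probability $\alpha$ when all samples come from $q$, then some $S\in\cS_n$ satisfies
\begin{equation}\label{eq:lower}
P(H_0|H_{1,S})\ge1-16\sqrt\alpha\,\exp\big(\tfrac12\ell^2e^{2\chi\ell^2}\big).
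\end{equation}
On any sequence of deterministic networks, universal consistency requires
\[
S_{\min}=\omega(\log n)\quad\text{and}\quad m=\omega(\sqrt B).
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:conv}. The idea is to group the nodes of depth at most two into stars, and to uncover a random set of them so that two independent choices rarely overlap.
\end{proof}

The bound \eqref{eq:lower} applies to every pair with finite $\chi^2$ divergence. A margin $O(\sqrt B)$ is thus too small even when $p$ and $q$ are far apart. The MMD scan faces a stronger restriction, because its maximum can select boundary nodes according to their noise.

\begin{theorem}\label{thm:scan}
On any sequence of deterministic networks with $B=o(n)$, and for any thresholds $\tau_n$, universal consistency of the MMD scan \eqref{eq:scan} requires $m=\omega(B)$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:scan}.
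\end{proof}

The sufficient and necessary conditions meet when $Z(\lambda)$ and $B$ have the same order.

\begin{definition}\label{def:scale}
A sequence of networks has \emph{boundary scale} $b_n$, where $1\le b_n=o(n)$, if there are constants $\kappa,c>0$ such that
\begin{itemize}
\item[(i)] $X$ is $\kappa$-regular with probability tending to one;
\item[(ii)] $\mE Z(\lambda)=O(b_n)$ for each fixed $\lambda>0$;
\item[(iii)] $P(B\ge cb_n)\ge c$ for large $n$.
\end{itemize}
\end{definition}

\begin{theorem}[Optimality]\label{thm:opt}
On networks with boundary scale $b_n$, a universally consistent test exists if and only if
\[
S_{\min}=\omega(\log n)\quad\text{and}\quad m=\omega(\sqrt{b_n}),
\]
and the pooling test is then such a test. The MMD scan requires $m=\omega(b_n)$.
\end{theorem}
\begin{proof}
Sufficiency follows from Proposition~\ref{prop:univ} and Markov's inequality. For deterministic networks, the other claims are Theorems~\ref{thm:conv} and~\ref{thm:scan}.

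For random networks, suppose that a test is universally consistent but the relevant ratio $S_{\min}/\log n$, $m/\sqrt{b_n}$ or $m/b_n$ is bounded along a subsequence. On the event in (iii), it remains bounded with $B$ in place of $b_n$. The proofs of Theorems~\ref{thm:conv} and~\ref{thm:scan} use finitely many pairs $(p,q)$, which depend only on that bound. The conditional risks for these pairs tend to zero in probability, and so does $B/n\le eZ(1)/n$. We can thus select realizations in the event (iii) along which all these quantities tend to zero. This contradicts the deterministic case.
\end{proof}

\section{Application to Specific Networks}\label{sec:networks}

We now compute boundary scales. Together with Theorem~\ref{thm:opt}, they give Table~\ref{tab}. A \emph{convex lattice network} is a set $X=\mZ^d\cap K$ with $K$ bounded and convex. The set $K$ may change arbitrarily with $n$.

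\subsection{Detecting Convex Structures in Planar Lattice Networks}

In the plane, the nodes of depth at most two control all deeper nodes.

\begin{theorem}\label{thm:plane}
Every convex lattice network in $\mR^2$ satisfies $W(j)\le30j^2B$ for all $j\geq1$, and $B=O(n^{1/3})$. Any sequence of such networks has boundary scale $b_n=B$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lattice}.
\end{proof}

For the line, $B\le4$, so the exact margin condition is $m\to\infty$. This special case is elementary. In the type I bound of \cite[Theorem 1]{ZLP}, the intervals longer than $n/2$ contribute at most $\sum_{j\ge m}(j+1)e^{-\tau_n^2j/16}$, which vanishes if $m\to\infty$ and $\tau_n\to0$ slowly. The gap left in \cite{ZLP} for intervals on a ring closes in the other direction. The complement of such an interval is an interval, so exchanging $p$ and $q$ in the lower bound on the minimum size shows that $m=\omega(\log n)$ is necessary.

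\subsection{Networks with Iterated Logarithmic Thresholds}

A triangle has only three nodes of depth one, but it can have many of depth two. For integers $u\ge v\ge1$, let $L(u,v)$ be the number of divisions in Euclid's algorithm on $(u,v)$.

\begin{theorem}\label{thm:triangle}
The lattice points of the triangle with corners $(0,0)$, $(u,0)$, $(u,v)$ form a network with $B=\Theta(L(u,v))$, where the implied constants are absolute.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lattice}.
\end{proof}

\begin{corollary}
For every $r\ge2$, there is a sequence of lattice right triangles on which a universally consistent test exists if and only if
\[
S_{\min}=\omega(\log n)\quad\text{and}\quad m=\omega(\log^{(r)}n).
\]
\end{corollary}
\begin{proof}
Let the integer $s$ tend to infinity, and put $j=\lceil(\log^{(r)}s)^2\rceil$. Take $u=s\,\mathrm{Fib}_{j+1}$ and $v=s\,\mathrm{Fib}_j$, where $\mathrm{Fib}_j$ is the $j$th Fibonacci number. Then $L(u,v)=j-1$. Since $n=\Theta(uv)$, we have $\log n=2\log s+O(j)\sim2\log s$, and hence $\sqrt{L(u,v)}\sim\log^{(r)}n$. Apply Theorems~\ref{thm:opt}--\ref{thm:triangle}.
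\end{proof}

The ratio $u/v$ tends to the golden ratio for every $r$. The limiting shape of a lattice network therefore does not determine its threshold.

\subsection{Detecting Convex Structures in Lattice Cubes and Balls}

\begin{theorem}\label{thm:ball}
Let $d\ge2$ and $s\to\infty$. The networks $\{1,\dots,s\}^d$ have boundary scale $1$. The networks $\{x\in\mZ^d:\|x\|_2\le s\}$ have boundary scale $n^{(d-1)/(d+1)}$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lattice}.
\end{proof}

On the cube, the conditions found in \cite{ZLP} for rectangles thus suffice for all convex structures. On the ball, the margin must be polynomial and the MMD scan loses a polynomial factor.

\subsection{Detecting Convex Structures in Random Networks}

\begin{theorem}\label{thm:random}
Let $X$ consist of $n$ independent uniform points in any fixed convex body $K\subset\mR^d$, $d\geq2$. These networks have boundary scale $V_n$, the expected number of vertices of $\conv X$.
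\end{theorem}
\begin{proof}
See Appendix~\ref{app:random}.
\end{proof}

No smoothness of $K$ is assumed. By \cite{BL88}, $V_n=\Theta((\log n)^{d-1})$ for a polytope and $V_n=\Theta(n^{(d-1)/(d+1)})$ for a ball. Sensors scattered over a square therefore need a margin $\omega(\sqrt{\log n})$, while sensors scattered over a disk need $\omega(n^{1/6})$.

\section{Conclusion}\label{sec:con}

We have determined how many nodes a convex anomaly must leave uncovered when both distributions are unknown. On planar convex lattice networks, lattice cubes and balls, and random networks in convex bodies, the threshold is the square root of the number of nodes of depth at most two. The MMD scan needs at least the square of this order. Two questions remain. We have not found the threshold when $Z(\lambda)$ is of larger order than $B$, a case we have not excluded for general lattice networks with $d\ge3$. We have also proved only a necessary condition for the MMD scan.

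\appendix
\bigskip
\noindent{\Large\textbf{Appendix}}

\section{Proof of Theorem \ref{thm:achiv}}\label{app:achiv}

For a fixed set $F$, let $\eps_F=\hat\mu_F-\mE\hat\mu_F$. Under any hypothesis, independence gives $\mE\|\eps_F\|^2\le1/|F|$. Changing one sample changes $\|\eps_F\|$ by at most $2/|F|$. Markov's and McDiarmid's inequalities therefore give
\begin{align}
P(\|\eps_F\|\ge t)&\le\frac1{|F|t^2}=\frac{\delta}{\lambda|F|},\label{eq:cheb}\\
P(\|\eps_F\|\ge t)&\le\exp\Big(-\tfrac12\big(t\sqrt{|F|}-1\big)_+^2\Big)\le2e^{-|F|t^2/4},\label{eq:mcd}
\end{align}
where the last step uses $(z-1)_+^2\ge z^2/2-1$ for $z\ge0$. Each half has at least $n/3\ge\max\{1/\lambda,4M\}$ nodes.

\emph{The pooled statistic.} Fix a half $J$. Reveal the samples in $\bar J$ first, and then those in $J$ in order of nondecreasing depth. By Lemma~\ref{lem:witness}, whether $x\in A_J$ is known before $Y_x$ is revealed. Let $A^*$ consist of the first $\lfloor M\rfloor$ nodes of $A_J$, or all of them if there are fewer. Membership in $A^*$ is also known in advance. By orthogonality of martingale differences,
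\[
\mE\Big\|\sum_{x\in A^*}\big(\phi(Y_x)-\mE\phi(Y_x)\big)\Big\|^2\le\mE|A^*|\le M.
\]
Also $\mE\|M\eps_{\bar J}\|^2\le M^2/|\bar J|\le M$. With probability at least $1-2\delta$, both norms are less than $\sqrt{M/\delta}$. On that event,
\begin{equation}\label{eq:key}
|A_J|\le M\ \Longrightarrow\ |G_J-g_J|<2\sqrt{M/\delta},\qquad
g_J:=\Big\|\sum_{x\in A_J}\big(\mE\phi(Y_x)-\mE\hat\mu_{\bar J}\big)\Big\|.
\end{equation}

\emph{Type I error.} Under $H_0$ we have $g_J=0$. By \eqref{eq:cheb}, $\|\eps_{\bar J}\|<t$ except with probability $\delta$. In that case $A_J$ is contained in
\[
A^0=\{x: D(x)-1\le1/\lambda\ \text{ or }\ \|\eps_{Q_x}\|\ge t\}.
\]
Since $|Q_x|\ge D(x)-1$ and $\lambda\le t^2/4$, \eqref{eq:mcd} gives $P(x\in A^0)\le3e^{-\lambda(D(x)-1)}$. This also holds when $D(x)-1\le1/\lambda$, because the right side then exceeds one. Hence $P(|A^0|>M)\le3Z(\lambda)/M=3\delta$. With \eqref{eq:key}, each half triggers \eqref{eq:pool} with probability at most $6\delta$.

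Rule \eqref{eq:simplex} can be triggered only if $\|\eps_X\|\ge t$ or $\|\eps_F\|\ge t$ for some scanned $F$. Under any hypothesis, this event has probability at most
\begin{equation}\label{eq:union}
\frac{\delta}{\lambda n}+n^{d+1}\cdot2n^{-(d+2)}\le\frac\delta3+\frac{2\lambda}3\le\delta.
\end{equation}
The type I error is thus at most $13\delta$.

\emph{Type II error.} Let $T=X\setminus S$, so that $|T|\ge m$. Suppose first that $|T|>n/(3(d+1))$. By regularity and \eqref{eq:suff}, some scanned $F$ lies in $S$. For this set,
$\|\mE\hat\mu_F-\mE\hat\mu_X\|=\Delta|T|/n\ge4t$. By \eqref{eq:union}, rule \eqref{eq:simplex} is triggered with probability at least $1-\delta$.

Suppose now that $|T|\le n/(3(d+1))$. Choose $J$ with $|T\cap J|\ge|T|/2$. Then
\[
\beta:=\frac{|T\cap\bar J|}{|\bar J|}\le\frac{3|T|}{2n}\le\frac1{2(d+1)}.
\]
Let $x\in T\cap J$. If $D(x)-1\le1/\lambda$, then $x\in A_J$. Otherwise $|Q_x|>1/\lambda$, and Lemma~\ref{lem:witness} gives
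\[
\|\mE\hat\mu_{Q_x}-\mE\hat\mu_{\bar J}\|\ge\Delta\Big(\frac1{d+1}-\beta\Big)\ge4t.
\]
So $P(x\notin A_J)\le2\delta$ by \eqref{eq:cheb}. By Markov's inequality, with probability at least $1-4\delta$ the set $A_J$ contains at least half of $T\cap J$, and so $|A_J\cap T|\ge|T|/4$.

Assume this event and \eqref{eq:key}. If $|A_J|>M$, the test determines $H_1$. Otherwise $\beta|A_J|\le|T|/8$, because $M\le n/12$, and
\[
g_J=\Delta\big(|A_J\cap T|-\beta|A_J|\big)\ge\frac{\Delta m}8\ge5\sqrt{M/\delta}.
\]
Then $G_J\ge3\sqrt{M/\delta}$, and the test again determines $H_1$. The type II error is at most $6\delta$.

\section{Proof of Theorem \ref{thm:conv}}\label{app:conv}

Put $\Gamma=\exp(\ell^2e^{2\chi\ell^2})$. We construct a random union of caps $T$ with $|T|=m$ such that, for an independent copy $T'$,
\begin{equation}\label{eq:overlap}
\mE(1+\chi)^{|T\cap T'|}\le256\,\Gamma.
\end{equation}
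This suffices for \eqref{eq:lower}. Indeed, $X\setminus T\in\cS_n$, and the mixture of these alternatives has likelihood ratio $\mE_T\prod_{x\in T}\frac{dp}{dq}(Y_x)$ with respect to $q^{\otimes n}$. Its second moment is the left side of \eqref{eq:overlap}. By the Cauchy--Schwarz inequality, the average probability of detection is at most $16\sqrt{\alpha\Gamma}$.

If $2m>B$, take a fixed cap of size $m$. Here $\ell^2\ge4m^2/B>m$, so $(1+\chi)^m\le e^{\chi\ell^2}\le\Gamma$. Assume from now on that $2m\le B$, so that $1\le\ell\le\sqrt B$.

A node $x$ of depth two lies in a cap $\{a,x\}$. One of these two nodes is first in a sweep order, so $a$ has depth one. Assign $x$ to one such $a$. This partitions the $B$ nodes into stars, each consisting of a center $a$ and its assigned leaves. Let $r_a\ge1$ be the size of the star of $a$, so that $\sum_ar_a=B$. A set of these nodes that contains the center of each of its leaves is a union of caps.

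Put
\[
\pi_a=\min\{1,\ell\sqrt{r_a/B}\},\qquad\theta_a=\min\{1,\ell/\sqrt{r_a}\}.
\]
Activate the stars independently with probabilities $\pi_a$. From each active star, take the center, and take each leaf independently with probability $\theta_a$. Call the resulting set $T_0$.

Each of the four possible forms of $\pi_a\theta_a$ is at least $\ell/\sqrt B$. Hence $\nu:=\mE|T_0|\ge\ell\sqrt B\ge2m$. Given activation, the contribution of a star has mean $\nu_a\le1+\ell\sqrt B$ and second moment at most $\nu_a(\nu_a+1)\le3\nu\nu_a$. Thus $\operatorname{Var}|T_0|\le3\nu\sum_a\pi_a\nu_a=3\nu^2$. The Paley--Zygmund inequality gives
\[
P(|T_0|\ge m)\ge P(|T_0|\ge\nu/2)\ge1/16.
\]
Since $r_a\theta_a^2\le\ell^2$ and $\sum_a\pi_a^2\le\ell^2$, an independent copy $T_0'$ satisfies
\[
\mE(1+\chi)^{|T_0\cap T_0'|}\le\prod_a\Big(1+\pi_a^2(1+\chi)(1+\chi\theta_a^2)^{r_a-1}\Big)\le\Gamma.
\]
Condition on $|T_0|\ge m$, and delete nodes, leaves before centers, until exactly $m$ remain. Deletion can only reduce overlaps, and conditioning the two copies costs a factor of at most $256$. This proves \eqref{eq:overlap}.

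Now fix $p\ne q$ with $\chi<\infty$. Consistency for the exchanged pair $(q,p)$ forces $\alpha\to0$. If $m/\sqrt B$ is bounded along a subsequence, so is $\ell$, and the right side of \eqref{eq:lower} tends to one. Hence $m=\omega(\sqrt B)$.

Finally, suppose $S_{\min}\le C\log n$ along a subsequence. Consecutive blocks of a sweep order give $\lfloor n/S_{\min}\rfloor$ disjoint candidates of size $S_{\min}$. Choose $p\ne q$ with $1+\chi^2(q\|p)\le e^{1/(2C)}$. The likelihood ratio of the uniform mixture of these candidates with respect to $p^{\otimes n}$ has second moment at most $1+\sqrt n/\lfloor n/S_{\min}\rfloor\to1$. The same Cauchy--Schwarz argument rules out consistency.

\section{Proof of Theorem \ref{thm:scan}}\label{app:scan}

Suppose the samples take only two values $0$ and $y$, and let $f_S$ and $f_T$ be the fractions equal to $y$ in $S$ and $T$. Direct expansion gives
\begin{equation}\label{eq:binary}
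\mmd_u^2[Y_S,Y_T]=\|\phi(y)-\phi(0)\|^2\Big((f_S-f_T)^2-\frac{f_S(1-f_S)}{|S|-1}-\frac{f_T(1-f_T)}{|T|-1}\Big).
\end{equation}

Assume that the scan is universally consistent and that $m\le CB$ along a subsequence. Theorem~\ref{thm:conv} gives $m\to\infty$, so $B\to\infty$ along it. Let $E_1$ and $E_2$ be the sets of nodes of depth one and two. Put $(U,E)=(\emptyset,E_1)$ if $|E_1|\ge B/2$, and $(U,E)=(E_1,E_2)$ otherwise. Then $|E|\ge B/2$, and the union of $U$ with any subset of $E$ is a union of caps. The first $m$ and the last $m$ nodes of a sweep order form disjoint caps. One of them, say $C_0$, satisfies $|E\setminus C_0|\ge B/4$.

Let all samples be uniform on $\{0,1\}$, and define
\[
T=C_0\cup U\cup\{x\in E\setminus C_0:Y_x=1\},\qquad S=X\setminus T.
\]
Since $m\le|T|\le(C+1)B=o(n)$, the set $S$ is a candidate for large $n$. The number of ones in $T$ minus the number of zeros in $T$ has mean at least $B/8$ and variance $O(B)$. With probability tending to one it exceeds $B/10$, and then $f_T\ge\frac12+\frac1{20(C+1)}$. Also $f_S\to\frac12$ in probability, because $|T|=o(n)$. By \eqref{eq:binary}, the scan statistic exceeds
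\[
c_0=\|\phi(1)-\phi(0)\|^2/(30(C+1))^2
\]
with probability tending to one. A vanishing type I error thus forces $\tau_n>c_0$ for large $n$ in the subsequence.

Choose $y\neq0$ with $\|\phi(y)-\phi(0)\|^2<c_0$, and let $p$ and $q$ be the point masses at $0$ and $y$. By \eqref{eq:binary}, every statistic in the scan is less than $c_0$. The type II error is then one, a contradiction.

\section{Proofs for Lattice Networks}\label{app:lattice}

We use the theorem of Andrews \cite{Andrews}: for $d\geq2$, a full-dimensional polytope $P\subset\mR^d$ with vertices in $\mZ^d$ has at most $C_d(\vol P)^{(d-1)/(d+1)}$ vertices. We also need two lemmas.

\begin{lemma}\label{lem:regular}
Every convex lattice network in $\mR^d$ is $(16d)^{-d}$-regular.
\end{lemma}
\begin{proof}
Let $S$ be convex and nonempty, so that $S=\mZ^d\cap\conv S$. Some residue class modulo $2$ contains at least $|S|/2^d$ of its nodes. The midpoint of every ordered pair from this class is in $S$. Hence, for some $z\in S$, the set $\Xi=\{\xi:z\pm\xi\in S\}$ has at least $|S|/4^d$ elements. If $\Xi=\{0\}$, take $F=\{z\}$.

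Otherwise, let $r$ be the dimension of the span of $\Xi$, and choose $\xi_1,\dots,\xi_r\in\Xi$ spanning a parallelotope of largest volume. By Cramer's rule, $\Xi\subseteq[-1,1]^r$ in this basis. Divide that cube into $(2r)^r$ cubes of side $1/r$. One of them contains at least $|\Xi|/(2r)^r$ points of $\Xi$. Subtracting one such point from all of them gives equally many lattice vectors whose coordinates have $\ell_1$ norm at most one. After translation by $z$, they lie in $\conv\{z\pm\xi_i\}$, which is a union of $2^r$ simplices with vertices in $S$. One of these simplices contains at least $|S|/(16d)^d$ nodes.
\end{proof}

The next lemma is the sampling argument of \cite{CS}, and holds for any network.

\begin{lemma}\label{lem:thin}
Retain each node independently with probability $\rho=1-e^{-\lambda}$. The expected number of vertices of the hull of the retained nodes is at least $\rho Z(\lambda)$.
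\end{lemma}
\begin{proof}
A node $x$ is a vertex if it is retained and the other nodes of a smallest cap containing it are not. This event has probability $\rho e^{-\lambda(D(x)-1)}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:plane}]
We first show that there are at most $3B$ caps of size two. If both nodes of such a cap are hull vertices, they are consecutive on the hull, which leaves at most $W(1)$ possibilities. Otherwise, the cap contains a node $x$ of depth two. Fix at most three other nodes whose hull contains $x$. Every cap containing $x$ contains one of them, so $x$ belongs to at most three caps of size two.

Let $j\ge2$ and $D(x)\le j$. Choose a cap $C\ni x$ with $2\le|C|\le j$, and let $a,a'$ be its first two nodes in a sweep order. Then $\{a,a'\}$ is a cap. The number $h=\det(a'-a,x-a)$ is an integer. The triangle $aa'x$ has area $|h|/2$, and all its lattice points belong to $C$. Pick's theorem gives $|h|\le2j$. Thus, given $\{a,a'\}$, the node $x$ lies on one of $4j+1$ parallel lines.

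A half-plane containing $x$ contains one of the two rays of that line starting at $x$. So $x$ is among the first $j$ or the last $j$ nodes on its line. Each cap of size two therefore accounts for at most $2j(4j+1)\le10j^2$ nodes. This proves $W(j)\le30j^2B$, which is trivial for $j=1$. Consequently,
\[
Z(\lambda)\le30B\sum_{j\ge1}j^2e^{-\lambda(j-1)}=O(B).
\]

The nodes of depth one are in convex position. So are the nodes of depth two, since each lies in a cap containing no other node of depth two. The area of $\conv X$ is at most $n$ by Pick's theorem. Andrews' theorem gives $B=O(n^{1/3})$, as a collinear set in convex position has at most two points. Lemma~\ref{lem:regular} supplies regularity.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:triangle}]
For a corner $o$, consider the infinite angle of the triangle at $o$. Let $P_o$ be the convex hull of its lattice points other than $o$. The vertices of $P_o$ lie in the triangle formed by $o$ and the nearest lattice points on its two sides, so they are nodes. Each is cut off from the rest of $P_o$ by a line, so it has depth at most two.

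Conversely, let $x$ have depth two, and let a half-plane cut off $\{o,x\}$. Then $o$ is a corner. The half-plane misses the other two corners, so it meets the angle at $o$ only inside the triangle. Thus $o$ and $x$ are the only lattice points of the angle in this half-plane, and $x$ is a vertex of $P_o$.

We now use Klein's description of continued fractions \cite[Chapter 3]{Karpenkov}. For the angle between the positive horizontal axis and a ray of rational slope $\gamma>0$, the vertices of $P_o$ are $(1,0)$, the primitive vector on the ray, and the primitive vectors whose slopes are the even-indexed convergents of $\gamma$. Up to lattice symmetries, the two acute corners have $\gamma=v/u$ and $\gamma=u/v$. Each therefore gives $L(u,v)/2+O(1)$ vertices. The right angle gives two. Hence
\[
\max\{3,\,L(u,v)/2-O(1)\}\le B\le L(u,v)+O(1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ball}]
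Both networks are regular by Lemma~\ref{lem:regular}. In the cube, a node of depth at most $j$ is among the first or last $j$ nodes on each axis-parallel line through it. So $W(j)\le(2j)^d$ and $Z(\lambda)=O(1)$.

For the ball, B\'ar\'any and Larman \cite{BL98} proved that $\conv X$ has $\Theta(s^{d(d-1)/(d+1)})$ vertices. Since $n=\Theta(s^d)$, this gives condition (iii) of Definition~\ref{def:scale}. Any subset of $X$ in convex position can be enlarged to a full-dimensional one, by successively adding nodes outside its affine hull. The resulting hull has volume $O(n)$. By Andrews' theorem, the hull of any subset of $X$ thus has $O(n^{(d-1)/(d+1)})$ vertices. Lemma~\ref{lem:thin} gives condition (ii).
\end{proof}

\section{Proof of Theorem \ref{thm:random}}\label{app:random}

Normalize $\vol K=1$. The \emph{wet part} at level $\eta$ is the union of the sets $K\cap H$ over closed half-spaces $H$ with $\vol(K\cap H)\le\eta$. Its volume $w(\eta)$ satisfies $w(\eta)\ge\eta$ for $\eta\le1$, and $w(\eta)\to0$ as $\eta\to0$.

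Let $P_j$ be the hull of $j$ uniform points. We use two results of B\'ar\'any and Larman \cite[Theorems 1 and 7]{BL88}, in the form stated in \cite{BFGHR}. For large $j$ and each $a\ge1$,
\begin{equation}\label{eq:BL}
\mE\vol(K\setminus P_j)\le w(C_d/j),\qquad w(a\eta)\le C_{a,d}\,w(\eta).
\end{equation}
We also use Efron's identity $V_j=j\,\mE\vol(K\setminus P_{j-1})$ \cite{Efron}. Put $b_n=nw(1/n)$, so that $1\le b_n=o(n)$. We verify Definition~\ref{def:scale} for $b_n$ and show that $V_n=\Theta(b_n)$.

\emph{Condition (i).} Fix $d+1$ of the points, and let $\Sigma$ be their simplex, which is almost surely nondegenerate. Let $\Sigma^*$ be the set of points whose barycentric coordinates are all at most one. This is a simplex containing $\Sigma$, of volume $d^d\vol\Sigma$. Condition on the $d+1$ points and on which other points fall in $\Sigma^*$. The latter fall in $\Sigma$ independently, each with probability at least $\gamma=d^{-d}$. With $j=|X\cap\Sigma^*|$, Chernoff's bound shows that $|X\cap\Sigma|<\gamma j/2$ has conditional probability at most $e^{-\gamma j/8}$.

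Take $\kappa=\gamma/(8(d+2))$. If $\kappa j\ge\log n$, this probability is at most $n^{-(d+2)}$. So with probability at least $1-1/n$, every such simplex with $\kappa j\ge\log n$ has $|X\cap\Sigma|\ge\gamma j/2$. On this event, let $S$ be convex with $\kappa|S|\ge\log n$, and choose $\Sigma$ of largest volume with vertices in $S$. Maximality implies $S\subseteq\Sigma^*$. Hence $F=X\cap\Sigma$ lies in $S$ and has at least $\gamma|S|/2\ge\kappa|S|$ nodes.

\emph{Condition (ii).} Fix $\rho=1-e^{-\lambda}$. By \eqref{eq:BL} and Efron's identity, $V_j=O(b_n)$ uniformly over $\rho n/2\le j\le n$. The retained nodes in Lemma~\ref{lem:thin} form a uniform sample of binomial size, and that size is below $\rho n/2$ with probability at most $e^{-\rho n/8}$. Hence
\[
\rho\,\mE Z(\lambda)\le O(b_n)+ne^{-\rho n/8}=O(b_n).
\]

\emph{Condition (iii).} Let $N\le B$ count the hull vertices in the wet part at level $1/n$. A node at any position in that part is a vertex with probability at least $(1-1/n)^{n-1}\ge1/e$. So $\mE N\ge b_n/e$. The number of all nodes in the wet part is binomial with mean $b_n$, so $\mE N^2\le b_n^2+b_n\le2b_n^2$. The Paley--Zygmund inequality gives $P(B\ge b_n/(2e))\ge1/(8e^2)$.

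Finally, $b_n/e\le\mE N\le V_n=O(b_n)$, so $V_n$ is also a boundary scale.

\end{document}
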